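# Faster Synthesis of Optimal Resilience to Dense Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller is $k$-resilient if it can recover, again and again, from bursts of up to $k$ failures. For an explicitly given system with $n$ states and size $m$, Huang, Peled, Schewe and Wang find the largest such $k$ and a memoryless controller in time $O(nmk\log k)$. They need $O(n^2mk\log k)$ when repairs are delayed, subject to fairness, and the controller is forced to move. We reduce the latter bound to $n^{o(1)}\min\{kn^2,\sqrt k\,nm\}$ for the literal reading of their fairness condition, and also improve it for two stronger readings. If the controller may wait for repairs, the factor $n^{o(1)}$ disappears. Without repairs, the expected time is $O(km\log^4 n)$. Reductions show that certain further improvements would give faster algorithms for Büchi games and for orthogonal vectors.

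## 1 Introduction

This paper concerns the cost of synthesizing a controller that survives an unbounded number of failures. Huang, Peled, Schewe and Wang [1] proposed to bound only the number of *dense* failures, those that occur before the system has recovered. The largest tolerable number is the resilience level $k_{\max}$.

They study three settings. In the *plain* setting, there are only controlled transitions and failures. In the *waiting* setting, there are also repairs, which the controller cannot schedule but may wait for. In the *forced* setting, which they call the alternative setting, the controller must keep moving, and only fairness guarantees that repairs happen.

Their algorithms search for $k_{\max}$, iterate a fixed point for each candidate $k$, and compute $k$ attractors in each iteration. We show that most of this work can be shared.

**Comparison.** In the table, $n$ is the number of states, $m$ is the size of the explicitly given system, and $k=k_{\max}+1$. The case $k_{\max}=\infty$ can be recognized in linear time. The earlier bounds are Corollaries 3.15 and 3.17 and Theorem 3.18 of [1].

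| Setting | Bound in [1] | This paper |
|---|---|---|
| plain | $O(nmk\log k)$ | $O(km\log^4n)$ expected, or $km\,n^{o(1)}$ |
| waiting | $O(nmk\log k)$ | $O(\min\{kn^2,\sqrt k\,nm\})$ |
| forced | $O(n^2mk\log k)$ | $n^{o(1)}\min\{kn^2,\sqrt k\,nm\}$ |

All bounds not marked as expected are deterministic. In the forced setting, the gain is a factor of at least $m^{1-o(1)}$, and the worst case in terms of $n$ falls from $O(n^5\log n)$ to $n^{3+o(1)}$. Fairness is described only informally in [1], and the last row uses the literal reading. For fairness per state we obtain $O(kn^2)$, and for fairness per transition we obtain the bounds of the first row.

We first describe resilience by one chain of sets, which only shrink as $k$ grows. The bounds that are linear in $k$ come from finding the states to remove from this chain quickly. The bound with $\sqrt k$ comes from a second algorithm. It maintains $\sqrt k$ checkpoints, which confine the attractor computations in different blocks of indices to disjoint parts of the system.

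**Related Work.** The journal article [2] formulates $k$-resilience in an extension of the alternating-time $\mu$-calculus. Related objectives count all disturbances in a play [3, 4] or allow intermittent violations of assumptions [5]. We know of no earlier improvement of the bounds in the table.

Several of our techniques have precedents. Our removal process is in the style of progress measures [6]. Decremental graph algorithms were applied to Markov decision processes in [7]. The $kn^2$ bound adapts the sparsification that Chatterjee and Henzinger [8] use to solve Büchi games in time $O(n^2)$. Reusing approximations across nested fixed points is an old idea [9], although we have not seen the checkpoint scheme before. The similarity between transition fairness and random choice is well known, see [10]. The path of offsets in Section 4 follows Roditty and Zwick [11].

## 2 Preliminaries

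A *transition system with failures* is a tuple $\mathcal T=(S,\iota,\tau_c,\tau_r,\tau_u,F)$. Here $F\subseteq S$ is the set of error states, $N=S\setminus F$, and $\iota\in N$ is the initial state. There are

- controlled transitions $\tau_c\subseteq N\times N$,
- repair transitions $\tau_r\subseteq N\times N$, and
- failure transitions $\tau_u\subseteq N\times S$.

We write $\mathsf{suc}_c$, $\mathsf{suc}_r$ and $\mathsf{suc}_u$ for the corresponding successor sets. All states of $N$ have a controlled successor, and $R$ is the set of states that have a repair successor. The system is given by adjacency lists. We put $n=|S|\ge2$ and $m=n+|\tau_c|+|\tau_r|+|\tau_u|$.

In each round, the protagonist offers a controlled transition from the current state. The antagonist then executes that transition, a repair, or a failure. (In [1] she may offer several transitions, which only gives him more choice.) This is the *forced* setting. The *plain* setting is the case $\tau_r=\emptyset$.

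An infinite play is

- *globally fair* if it visits $R$ only finitely often or contains infinitely many repairs;
- *state fair* if a repair is executed infinitely often at every state of $R$ that is visited infinitely often;
- *transition fair* if every repair transition whose source is visited infinitely often is executed infinitely often.

Global fairness is the literal reading of [1]. None of the three notions depends on a finite prefix of the play. In the *waiting* setting, fairness is global and the protagonist may abstain from making an offer in $R$.

We use two results on dynamic directed graphs with $O(\mu)$ vertices and edges.

**Fact 2.1.** Under edge deletions, one can answer in constant time whether a given vertex reaches a fixed target. The total update time is $O(\mu\log^4\mu)$ in expectation, even if the deletions depend on earlier answers [12, Theorem 1.1], or $\mu^{1+o(1)}$ deterministically [13, Theorem 1.8].

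The deterministic result is stated for strongly connected components. It applies after adding permanent edges from the target to all vertices.

**Fact 2.2.** Under edge insertions, the strongly connected components can be maintained explicitly and deterministically in total time $\mu^{1+o(1)}$ [14, Theorem 1.8].

**Running Example: Majority Voting.** Take $2c+1$ replicas, and let the state be the number of faulty ones. Then $N=\{0,\dots,c\}$ and $F=\{c+1\}$. A failure increments the state, a repair decrements a positive state, and the controlled transitions are loops.

## 3 Resilience to $k$-dense Failures

We recall the game of [1]. For $G\subseteq N$, the *$(k,G)$-game* starts in $G$ and allows the antagonist at most $k$ failures. Before the first failure, the protagonist loses if any transition, including a repair, takes the play out of $G$. The first failure starts the *recovery part*, in which she wins as soon as the play is in $G$ and loses as soon as it is in $F$. She wins an infinite play if and only if it has no failure or is unfair.

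**Definition 3.1.** The set $\mathsf{sfrch}_k(G)$ consists of the states of $G$ from which the protagonist wins the $(k,G)$-game. For a fixed $G_0\subseteq N$, the set $\mathsf{res}_k=\mathsf{res}_k(G_0)$ is the greatest fixed point of $\mathsf{sfrch}_k$ inside $G_0$. A strategy is *$k$-resilient* if it wins the $(k,\mathsf{res}_k)$-game from all of $\mathsf{res}_k$. The *resilience level* is $k_{\max}=\sup\{k\mid\iota\in\mathsf{res}_k(N)\}$.

The fixed point exists because $\mathsf{sfrch}_k$ is monotone, as Lemma 3.4 will show. For $D\subseteq N$, put
$$\mathsf{pre}(D)=\{s\in N\mid \mathsf{suc}_c(s)\cap D\neq\emptyset\text{ and }\mathsf{suc}_r(s)\subseteq D\}.$$

**Definition 3.2.** The *cone game* for $L,B\subseteq N$ is played without failures. The protagonist wins as soon as the play is in $B$, and loses as soon as it is outside $L\cup B$. She wins an infinite play if and only if it is unfair. Her winning region is $\mathsf{cone}_L(B)$.

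In the waiting setting, abstaining whenever possible is optimal in both games, since it only removes options from the antagonist. Now replace the controlled transitions of every state in $R$ by a single loop. Offering the loop differs from abstaining only in that the antagonist can stutter, and stuttering forever is unfair. We therefore treat the waiting setting as the forced setting with global fairness on such *looped* systems.

The results up to the end of Section 3.1 hold for all three notions of fairness.

**Lemma 3.3.** *Let $A=\mathsf{cone}_L(B)$.*

*(a) $A$ is monotone in $L$ and $B$. Moreover, $B\subseteq A\subseteq L\cup B$ and $A\setminus B\subseteq\mathsf{pre}(A)$.*

*(b) If $B\subseteq B'\subseteq A\subseteq U$, then $\mathsf{cone}_{L\cap U}(B')=A$.*

**Proof.** A winning strategy remains winning when $L$ or $B$ grows. Since fairness ignores finite prefixes, a winning strategy keeps the play in $A$. This gives (a) and the inclusion $\supseteq$ in (b). For the other inclusion, the protagonist switches to a winning strategy for $L,B$ when the play reaches $B'$. ∎

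For $G\subseteq N$, define $A_{-1}=S$ and, for $i\ge0$,
$$L_i=\{s\in N\mid\mathsf{suc}_u(s)\subseteq A_{i-1}\},\qquad A_i=\mathsf{cone}_{L_i}(G).\tag{1}$$
By induction, both sequences are descending in $i$ and monotone in $G$. The next lemma is Construction 3.9 of [1]. We include a proof that covers repairs and fairness.

**Lemma 3.4.** *$\mathsf{sfrch}_k(G)$ is the largest $K\subseteq G\cap L_k$ with $K\subseteq\mathsf{pre}(K)$. Given $L_k$, it can be computed in time $O(m)$.*

**Proof.** We show by induction that $A_i$ is the winning region of the recovery part when $i$ failures are left. For $i=0$ this is the definition, as $L_0=N$.

Let $i>0$. A state outside $L_i\cup G$ is an error state or has a failure successor outside $A_{i-1}$, so the protagonist does not win there. A winning strategy, restricted to plays without failures, therefore wins the cone game for $L_i,G$. Conversely, she can follow a winning strategy of that cone game until a failure occurs, and this failure leads into $A_{i-1}$.

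In the same way, she wins the $(k,G)$-game exactly if she can keep all plays without failures inside $G\cap L_k$. This safety game has the stated winning region. It is solved in linear time by deleting violating states and counting the remaining controlled successors. ∎

### 3.1 Construction of $\mathsf{res}_k$

The sets $A_i$ are indexed by the number of failures still to come. Indexing by the number of failures that have already occurred lets us pass from $k$ to $k+1$ without starting again.

**Definition 3.5.** A *$k$-ladder* is a chain $D_0\subseteq\dots\subseteq D_k\subseteq N$ with $D_0\subseteq G_0$ such that

- **(L1)** $\mathsf{suc}_u(D_{i-1})\subseteq D_i$ for $1\le i\le k$,
- **(L2)** $D_i\subseteq\mathsf{pre}(D_i)$ for $0\le i\le k$, and
- **(L3)** $D_i\subseteq\mathsf{cone}_{D_i}(D_{i-1})$ for $1\le i\le k$.

For any chain $D_0\subseteq\dots\subseteq D_k$, the *depth* $\delta(s)$ is the least $i$ with $s\in D_i$, or $k+1$ if there is none. The states of depth $i$ form *layer* $i$.

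In the running example with $G_0=N$ and $k\le c$, the greatest $k$-ladder is $D_i=\{0,\dots,c-k+i\}$.

**Lemma 3.6.** *There is a greatest $k$-ladder, and its first set is $\mathsf{res}_k$. For any $k$-ladder with $D_0=\mathsf{res}_k$, memoryless winning strategies for the cone games in (L3) combine with any choice of controlled transitions inside $D_0$ into a memoryless $k$-resilient strategy.*

**Proof.** The chain of empty sets is a ladder, and by monotonicity the componentwise union of ladders is a ladder. So there is a greatest one.

Take any $k$-ladder. In $D_0$, the protagonist offers a transition into $D_0$. In layer $i\ge1$, she follows a winning strategy from (L3), which she restarts on entering the layer and after every failure. The result is memoryless if these strategies are.

Only failures can increase the depth, each by at most one. A play from $D_0$ with at most $k$ failures therefore stays in $D_k$, and it stays in $D_0$ until the first failure. If the recovery part never reaches $D_0$, the play has a suffix without failures inside one layer, and this suffix is unfair. Hence $\mathsf{sfrch}_k(D_0)=D_0$, and so $D_0\subseteq\mathsf{res}_k$.

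Conversely, form the sequences (1) for $G=\mathsf{res}_k$, and put
$$D_0=G,\qquad D_i=A_{k-i}\quad(1\le i\le k).\tag{2}$$
Lemma 3.4 gives $G\subseteq L_k\cap\mathsf{pre}(G)$. Thus $D_{i-1}\subseteq G\cup L_{k-i+1}=L_{k-i+1}$, which is (L1). Lemma 3.3(a) gives (L2). Lemma 3.3(b), with $B'=D_{i-1}$ and $U=D_i$, gives (L3). ∎

**Corollary 3.7.** *We have $\mathsf{res}_{k+1}\subseteq\mathsf{res}_k$ for all $k$, and $\mathsf{res}_k=\mathsf{res}_n$ for $k\ge n$. Whether $k_{\max}=\infty$ can be decided in time $O(m)$.*

**Proof.** A prefix of a ladder is a ladder. An $n$-ladder with $D_0\ne\emptyset$ has $D_{i-1}=D_i$ for some $i$. Repeating this set yields ladders of every length.

The repeated set $D$ satisfies $D\subseteq\mathsf{pre}(D)$ and $\mathsf{suc}_u(D)\subseteq D$. For $G_0=N$, every such set yields a constant ladder. So $\mathsf{res}_n(N)$ is the largest such set, and it can be computed by deleting violating states. ∎

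**Construction 3.8.** Proceed in stages $j=0,\dots,k$. Stage $0$ starts with $D_0=G_0$, and stage $j>0$ starts by appending $D_j=N$ to the current chain.

To *demote* a state $s$ of depth $i\le j$ is to remove it from $D_i$. This is allowed if

- **(R1)** $i<j$ and $\mathsf{suc}_u(s)\not\subseteq D_{i+1}$,
- **(R2)** $s\notin\mathsf{pre}(D_i)$, or
- **(R3)** $i\ge1$ and $s\notin\mathsf{cone}_{D_i}(D_{i-1})$.

In the last case we call $s$ *stuck*. States are demoted, singly or in batches, until no rule applies. This ends the stage.

**Lemma 3.9.** *Stage $j$ ends with the greatest $j$-ladder. Over all stages, each state is demoted at most $k+1$ times.*

**Proof.** Let $E_0,\dots,E_j$ be the greatest $j$-ladder. Its prefixes are ladders, so by induction $E_i\subseteq D_i$ for all $i$ at the start of the stage. By monotonicity, no rule removes a state of $E_i$ from $D_i$, so these inclusions persist. When no rule applies, (L1)–(L3) hold, and hence $D_i=E_i$ for all $i$. Finally, a state leaves each $D_i$ at most once. ∎

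### 3.2 Complexity

From now on, $1\le k\le n$. For every state, we keep its incoming and outgoing transitions in doubly linked lists with stored lengths. They are separated by type and by the change of depth along the transition: negative, zero, one, or larger.

A demotion affects only the transitions incident with the demoted state, and we rebuild the lists at the start of each stage. By Lemma 3.9, this takes total time $O(km)$. The lengths show whether (R1) or (R2) applies to a state, so we can keep a worklist for these rules at the same cost. It remains to find the stuck states.

**Lemma 3.10.** *In the plain setting, Construction 3.8 can be run in expected time $O(km\log^4n)$, or deterministically in time $km\,n^{o(1)}$.*

**Proof.** For $i\ge1$, let $H_i$ be a graph on $N\cup\{\top\}$. Its edges are the controlled transitions inside $D_i$ and an edge $(s,\top)$ for each $s\in D_{i-1}$. The stuck states of depth $i$ are exactly the states of $D_i$ that cannot reach $\top$. After its creation in stage $i$, the graph $H_i$ only loses edges, so Fact 2.1 applies.

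We also need a list of the vertices that are cut off from $\top$. Initially, a graph search provides it. After deleting an edge $(s,t)$, we query $s$. Whenever a vertex is found to be newly cut off, we query its predecessors. This finds all newly cut off vertices, because each of them has a path to $s$ that consists of such vertices. It takes $O(m)$ queries for each of the $k$ graphs. ∎

### 3.3 Handling Recovery Delay

Until Lemma 3.16, fairness is global. Put $\gamma=1$ for looped systems. Otherwise, let $\gamma=n^{o(1)}$ bound the amortized cost per edge in Fact 2.2 on graphs of size $O(n^2)$. For $W\subseteq N$, let $\|W\|$ be the number of states in $W$ plus the number of their outgoing transitions.

We begin with the cost of a single cone.

**Lemma 3.11.** *Given a list of $W=L\setminus B$ and a constant-time membership test for $B$, the set $\mathsf{cone}_L(B)\setminus B$ and a memoryless strategy that wins from all of it can be computed in time $O(1+\gamma\|W\|)$.*

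**Proof.** Merge $B$ into a sink $\top$, and merge the states outside $W\cup B$ into a sink $\bot$. We grow a graph $H$ on $W\cup\{\top,\bot\}$ and a set $Z$ of vertices. In step $0$, the graph $H$ receives the controlled transitions from $W\setminus R$. A backward search sets $Z$ to the vertices that reach $\top$.

Each later step *opens* a state $s\in W\cap R$ that is not yet open and has $\mathsf{suc}_r(s)\subseteq Z$. Opening inserts the controlled transitions of $s$ into $H$. Suppose one of them, $(s,t)$, has $t\in Z$ or lies on a cycle of $H$, possibly a loop. Then a backward search adds to $Z$ the state $s$ and all vertices outside $Z$ that reach it. We stop when no state can be opened.

In such a step, the strategy assigns the offer $(s,t)$ to $s$. Every other state added to $Z$, including in step $0$, offers the edge through which the search found it.

After every step, $Z$ is closed under predecessors in $H$ and contains every cycle of $H$ that meets $R$. Indeed, all new edges start in the opened state, so every new cycle passes through it.

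*The protagonist wins from $Z$.* Label each vertex of $Z$ by the step in which it was added. Offered transitions do not increase the label, and repairs decrease it. An infinite play therefore eventually has a constant label and no repairs. This label is not $0$, because the offers of step $0$ lead to $\top$. So the play passes infinitely often through the state opened in that step, and it is unfair.

*She does not win outside $Z$.* At a state of $R$ that is not open, the antagonist takes a repair to a vertex outside $Z$. Elsewhere he executes the offer, which is an edge of $H$ and so stays outside $Z$. The play never reaches $\top$. If it is infinite with finitely many repairs, it is eventually a walk in $H$ outside $Z$. No cycle there meets $R$, so the play is fair.

Counters identify the states that can be opened, and all searches together take linear time. Fact 2.2 provides the cycle tests. In a looped system the test always succeeds, so no data structure is needed. ∎

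**Finding stuck states.** Following the idea of [8], we search in sparse approximations first.

An *arena* $\mathcal A$ consists of a set $W$, a sink $\top$, and controlled and repair transitions from $W$ to $W\cup\{\top\}$. Every state of $W$ has a controlled transition. Put $X(\mathcal A)=W\setminus\mathsf{cone}_W(\{\top\})$. For $d\ge1$, obtain $\mathcal A^d$ by redirecting the following transitions to $\top$:

- the controlled transitions of every state with more than $d$ controlled successors in $W$;
- the repair transitions into every state of $W$ with more than $d$ repair predecessors.

After merging parallel transitions of the same type, $\mathcal A^d$ has $O(d|W|)$ transitions. For $d'\le d$, we have $(\mathcal A^d)^{d'}=\mathcal A^{d'}$. If $\mathcal A$ is looped, so is $\mathcal A^d$.

**Lemma 3.12.** *$X(\mathcal A^d)\subseteq X(\mathcal A)$, with equality if $|X(\mathcal A)|\le d$.*

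**Proof.** A winning strategy in $\mathcal A$ can be copied to $\mathcal A^d$, where executing a redirected transition makes the protagonist win at once. This proves the inclusion.

Let $X=X(\mathcal A)$ have at most $d$ elements. A state with more than $d$ controlled successors has one outside $X$. By Lemma 3.3(a), all repair predecessors of a state in $X$ lie in $X$. So a state with more than $d$ repair predecessors lies outside $X$.

The protagonist now copies a winning strategy from $\mathcal A^d$ to $\mathcal A$. In place of a redirected offer, she offers a successor outside $X$. The two plays agree until a redirected transition is executed. At that moment the play in $\mathcal A$ is outside $X$, and she switches to a winning strategy there. ∎

**Lemma 3.13.** *Under global fairness, Construction 3.8 can be run in time $O(\gamma kn^2)$.*

**Proof.** In stage $j$, we look for stuck states only when (R1) and (R2) do not apply. Define an arena $\mathcal A$ on $W=D_j\setminus D_0$ from the controlled and repair transitions. Keep those within a layer, redirect to $\top$ those that decrease the depth, and drop those that increase it.

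Since (R2) does not apply, no repair is dropped and every state keeps a controlled transition. Offering a dropped transition would lose the cone game of the layer. Hence $X(\mathcal A)$ is the set of stuck states.

We may give every state of $W\cap R$ a repair transition to $\top$, since the antagonist loses by taking it. With this convention, $\mathcal A^d$ can be read off the lists of Section 3.2 in time $O(nd)$, without building $\mathcal A$.

Use Lemma 3.11 to compute $X(\mathcal A^d)$ for $d=1,2,4,\dots$, until this set is nonempty or $d\ge n$. For the last value $d$, the search costs $O(\gamma nd)$ in total.

If the last set is empty, then $\mathcal A^d=\mathcal A$ and the stage ends. This costs $O(\gamma n^2)$ once per stage.

Otherwise, all states of $X(\mathcal A^d)$ are stuck by Lemma 3.12, and we demote them. There are more than $d/2$ of them. This is clear for $d=1$. For $d>1$, if there were at most $d/2$, then Lemma 3.12 applied to $\mathcal A^d$ would give $X(\mathcal A^d)=X(\mathcal A^{d/2})=\emptyset$. The search therefore costs $O(\gamma n)$ per demotion, and there are at most $(k+1)n$ demotions. ∎

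**Checkpoints.** Our second algorithm is faster on sparse systems with large $k$. It evaluates the sequences (1) for a descending series of sets $G$. We call each evaluation a *sweep*.

**Construction 3.14.** Let $\ell=\lceil\sqrt k\rceil$. Keep sets $M_1,\dots,M_\ell$, the *checkpoints*. They are initially $N$ and persist between sweeps.

A sweep for $G$ first computes $A_0=\mathsf{cone}_N(G)$. It then treats the blocks $b=1,\dots,\ell$ in order. In block $b$, it computes $B=\mathsf{cone}_{M_b}(G)$ and performs the following steps for $i=(b-1)\ell+1,\dots,b\ell$.

1. Obtain $L_i$ from $A_{i-1}$.
2. If $M_b\not\subseteq L_i$, replace $M_b$ by $M_b\cap L_i$ and recompute $B=\mathsf{cone}_{M_b}(G)$.
3. Set $A_i=\mathsf{cone}_{L_i\cap A_{i-1}}(B)$.

**Explanation.** The set $B$ is small enough to be part of $A_i$, and large enough to contain everything that later blocks work on. So step 3 works on disjoint sets in different blocks. A recomputation in step 2 is expensive, but it happens only when a checkpoint permanently loses a state.

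**Lemma 3.15.** *Under global fairness, $\mathsf{res}_0,\dots,\mathsf{res}_k$ can be computed in time $O(\gamma\sqrt k\,nm)$.*

**Proof.** Start with $G=G_0$ and $j=0$. While $j\le k$, perform a sweep and obtain $\mathsf{sfrch}_j(G)$ from $L_j$ by Lemma 3.4. If it equals $G$, record $\mathsf{res}_j=G$ and increment $j$. Otherwise, replace $G$ by it.

Monotonicity and Corollary 3.7 maintain $\mathsf{res}_j\subseteq G\subseteq G_0$. So the recorded sets are correct if the sweeps are. There are at most $n+k+1=O(n)$ sweeps.

We prove the sweeps correct by induction on the steps performed. The checkpoint $M_b$ is an intersection of $N$ with sets $L_{i'}$, $i'\le b\ell$, that were formed for supersets of the current $G$. Each of these contains the set $L_{b\ell}$ that (1) defines for the current $G$. After step 2 we thus have $L_{b\ell}\subseteq M_b\subseteq L_i$, and therefore
$$G\subseteq A_{b\ell}\subseteq B\subseteq A_i\subseteq A_{i-1}.\tag{3}$$
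Here the sets $A_i$ are those defined by (1). By Lemma 3.3(b), step 3 computes $A_i$ correctly.

For the running time, we store the current $A_i$ and $L_i$ as bit vectors that are updated in place, and record when each state leaves them. Step 1 scans the failure predecessors of $A_{i-2}\setminus A_{i-1}$, which costs $O(m)$ per sweep. The test in step 2 uses a counter for $|M_b\setminus L_i|$, initialized at the start of the block. We also keep a list of $A_{i-1}\setminus B$. It is rebuilt whenever $B$ is computed, and filtered otherwise.

By (3), throughout block $b$ this list is contained in
$$W_b=A_{(b-1)\ell}\setminus A_{b\ell}.$$
The sets $W_1,\dots,W_\ell$ are pairwise disjoint. By Lemma 3.11, all executions of step 3 in one sweep cost
$$O\Big(\sum_{b=1}^{\ell}\ell\,(1+\gamma\|W_b\|)\Big)=O(\gamma\ell m).$$
Computing $A_0$ and the first $B$ of each block also costs $O(\gamma\ell m)$ per sweep.

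Finally, each checkpoint shrinks at most $n$ times over all sweeps. The recomputations in step 2 therefore cost $O(\gamma\ell nm)$ altogether. The total is $O(\gamma\ell nm)$. ∎

**Stronger notions of fairness.** For the other two notions, (L2) allows us to replace the cone by a simpler set. Let $B\subseteq D\subseteq N$.

- Under state fairness, let $C(D,B)$ be the set $\mathsf{cone}_D(B)$ of the waiting setting.
- Under transition fairness, call repairs and controlled transitions from $N\setminus R$ *reliable*. Let $C(D,B)$ be the set of states with a path of reliable transitions inside $D$ to $B$.

**Lemma 3.16.** *Under state or transition fairness, $\mathsf{cone}_D(B)\subseteq C(D,B)$. If $C(D,B)=D\subseteq\mathsf{pre}(D)$, then $\mathsf{cone}_D(B)=D$, and a memoryless winning strategy can be found in time $O(m)$.*

**Proof.** Suppose the antagonist always executes a repair in $R$. Then all infinite plays are state fair, and the plays are those of the waiting game in which the protagonist always abstains. This gives the inclusion for state fairness. If he also cycles through the repairs of each state, all infinite plays are transition fair, and only reliable transitions are used. This gives the other inclusion.

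Now let $C(D,B)=D\subseteq\mathsf{pre}(D)$. We rank the states of $D$, with $B$ lowest. Under state fairness, we use the order in which Lemma 3.11 adds them to $Z$ in the looped system. Then all repairs from $D\setminus B$ decrease the rank. Under transition fairness, we use the distance to $B$ along reliable transitions inside $D$. Then every state of $(D\setminus B)\cap R$ has a repair that decreases the rank.

In both cases, every state of $D\setminus(B\cup R)$ has a controlled transition that decreases the rank, and the protagonist offers it. In $R$ she offers any transition into $D$. The play stays in $D$.

If the play is infinite, take a state of least rank among those visited infinitely often. Its rank-decreasing transitions are executed only finitely often. So it lies in $R$ and violates the respective fairness condition. ∎

We can now state the main result.

**Theorem 3.17.** *Let $\mathcal T$ be an explicitly given transition system with failures, with $n$ states and size $m$. Define $T(k)$ by the following table, in which all bounds not marked as expected are deterministic.*

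| Setting | $T(k)$ |
|---|---|
| forced, global fairness | $n^{o(1)}\min\{kn^2,\sqrt k\,nm\}$ |
| waiting | $\min\{kn^2,\sqrt k\,nm\}$ |
| forced, state fairness | $kn^2$ |
| plain, or forced with transition fairness | $km\log^4n$ expected, or $km\,n^{o(1)}$ |

*(a) For $G_0\subseteq N$ and $1\le k\le n$, all the sets $\mathsf{res}_0(G_0),\dots,\mathsf{res}_k(G_0)$, and a memoryless $j$-resilient strategy for any one $j\le k$, can be constructed in time $O(T(k))$.*

*(b) Whether $k_{\max}=\infty$ can be decided in time $O(m)$. If $k_{\max}$ is finite, then $k_{\max}$, the set $\mathsf{res}_{k_{\max}}(N)$ and a memoryless $k_{\max}$-resilient strategy can be constructed in time $O(T(k_{\max}+1))$.*

*(c) In the forced setting with global fairness, $\mathsf{sfrch}_k(G)$ can be constructed in time $km\,n^{o(1)}$ for $k\ge1$.*

**Proof.** (a) In the first two rows, use the faster of Lemmas 3.13 and 3.15. In the plain setting, use Lemma 3.10. To obtain a strategy for $j$, compute the ladder (2) for $\mathsf{res}_j$ and apply Lemmas 3.6 and 3.11. This takes time $O(\gamma km)$, which is within the bounds. Note that plain systems are looped, so they have $\gamma=1$.

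For state and transition fairness, replace $\mathsf{cone}_{D_i}(D_{i-1})$ in (R3) by $C(D_i,D_{i-1})$, and leave (R1) and (R2) unchanged. By Lemma 3.16, the new rule demotes only stuck states, and no state is stuck once none of the three rules applies. So Lemma 3.9 still holds, and Lemma 3.16 supplies the strategies for Lemma 3.6.

Under state fairness, the search of Lemma 3.13 implements the new rule if the controlled transitions of $W\cap R$ in the arena are replaced by loops. It then has $\gamma=1$. Under transition fairness, the proof of Lemma 3.10 implements the new rule if the graphs $H_i$ are built from the reliable transitions.

(b) The first claim is Corollary 3.7, which also shows that a finite $k_{\max}$ is less than $n$. Run (a) with $G_0=N$ for $k=1,2,4,\dots$, capped at $n$, until $\iota\notin\mathsf{res}_k$. The last run has $k\le2(k_{\max}+1)$ and determines $k_{\max}$. Since $\sqrt2\,T(k)\le T(2k)\le2T(k)$, the total time is $O(T(k_{\max}+1))$.

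(c) Evaluate (1) with Lemma 3.11 and apply Lemma 3.4. ∎

## 4 Obstacles to Further Improvement

In the waiting setting, Theorem 3.17 gains nothing over [1] if $k$ is constant and $m=O(n)$. This case already contains sparse Büchi games, for which we know of no $O(n^{2-\varepsilon})$ algorithm.

**Lemma 4.1.** *Solving Büchi games reduces in linear time to computing $\mathsf{res}_1(N)$ in the waiting setting.*

**Proof.** Take a Büchi game without dead ends, with vertices $V$ and accepting vertices $Q$. Add an error state $f$ and a copy $\hat v$ of each $v\in Q$. Redirect all edges into $v\in Q$ to $\hat v$.

The protagonist's edges become controlled transitions. The antagonist's edges become repairs, and his vertices receive controlled loops. Every vertex of $V$ has a failure to $f$. Each copy $\hat v$ has a controlled loop and a failure to $v$.

By Lemma 3.4, the fixed points of $\mathsf{sfrch}_1$ contain only copies. The copies of $Q'\subseteq Q$ form a fixed point exactly if, from each vertex of $Q'$, the protagonist can ensure that $Q$ is visited again and that the first such visit is in $Q'$. The largest such $Q'$ is the set of winning accepting vertices. Its attractor is the winning region. ∎

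We next explain the product $km$ in the plain setting: a single resilience computation can evaluate a circuit on about $k$ inputs.

Consider monotone circuits whose AND and OR gates have arbitrary positive fan-in. Call such a circuit *graded* if its nodes have grades as follows. Inputs have grade $0$. An AND gate has the same grade as each of its arguments, and an OR gate has grade one more than each of its arguments. The output has the largest grade. We identify an assignment with its set of true inputs.

**Lemma 4.2.** *Let $\Phi$ be a graded circuit with $\nu$ nodes and output grade $r$, let $a_1,\dots,a_q$ be assignments with $q\ge1$, and put $k=q+r+4$. In linear time, one can construct a plain system with $\Theta(\nu+q)$ states and $k_{\max}\le k$, such that $k_{\max}=k$ if and only if some $a_j$ falsifies $\Phi$.*

**Proof.** The only error state is $e_{k+1}$. The other states are listed below, where $w_0$ denotes the output node.

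| State | Controlled successors | Failure successors |
|---|---|---|
| $z$ | $z$ | none |
| $e_i$, $1\le i\le k$ | $z$ | $e_{i+1}$ |
| input $x$ | $z$ | all $g_j$ with $j\le q$ and $x\in a_j$ |
| AND gate | its arguments | none |
| OR gate | $z$ | its arguments |
| $w_j$, $1\le j\le q$ | $z$ | $w_{j-1}$ |
| $g_1$ | $e_{r+4}$ | none |
| $g_j$, $2\le j\le q+1$ | $g_j$ and $e_{j+r+3}$ | $w_{j-1}$ |

The initial state is $\iota=g_{q+1}$. It has an additional failure to $e_1$.

In any ladder, $\delta(s)\ge\delta(t)-1$ for each failure $(s,t)$, and each state of $N$ has a controlled successor of no greater depth. By (L3), $\delta(g_j)>0$ implies $\delta(g_j)\ge\delta(e_{j+r+3})$.

In a $(k+1)$-ladder, the error state has depth $k+2$. So $\delta(e_1)\ge2$ and $\delta(\iota)\ge1$, which shows $k_{\max}\le k$.

Suppose all assignments satisfy $\Phi$, and take a $k$-ladder. Then $\delta(e_i)\ge i$ for all $i$. We show $\delta(g_j)\ge j+r+3$ by induction. For $j=1$ this follows from the only controlled transition of $g_1$.

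Assume the claim for some $j\le q$. By induction on the circuit, every node of grade $h$ that is true under $a_j$ has depth at least $j+r+2-h$. Hence $\delta(w_0)\ge j+2$, then $\delta(w_j)\ge2$, and then $\delta(g_{j+1})\ge1$. This implies the claim for $j+1$. In particular $\delta(\iota)>0$, so $k_{\max}<k$.

Now suppose that $a_j$ falsifies $\Phi$. Give a node of grade $h$ depth $j+r+2-h$ if it is true under $a_j$, and depth $j+r+1-h$ otherwise. Put
$$\delta(z)=0,\quad\delta(e_i)=i,\quad\delta(w_i)=\max\{j+1-i,0\},\quad
\delta(g_i)=\begin{cases}j+r+2&i<j,\\ j+r+3&i=j,\\ 0&i>j.\end{cases}$$
The two definitions of $\delta(w_0)$ agree, and all states of $N$ have depth between $0$ and $k$.

No failure increases the depth by more than one. For this, note that only true inputs have a failure to $g_j$, that a false OR gate has only false arguments, and that $\delta(w_{i-1})\le1$ for $i>j$.

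Every state of depth $0$ has a controlled successor of depth $0$. Every other state of $N$ has a controlled path to $z$ along which the depth never increases. At an AND gate, this path moves to an argument with the same truth value. Hence the sets $\{s\mid\delta(s)\le i\}$ form a $k$-ladder whose first set contains $\iota$. ∎

**Corollary 4.3.** *Let $0<\varepsilon\le\alpha\le1$.*

*(a) Suppose $k_{\max}$ can be computed in time $O(m^{1+\alpha-\varepsilon})$ for plain systems with $k_{\max}=O(m^\alpha)$. Then one can decide in time $O(p^{2-\varepsilon}d^2)$ whether two lists of $p$ vectors in $\{0,1\}^d$ contain an orthogonal pair.*

*(b) Suppose $k_{\max}$ can be computed in time $O(n^{2+\alpha-\varepsilon})$ for plain systems with $k_{\max}=O(n^\alpha)$. Then triangles in graphs with $p$ vertices can be detected in time $O(p^{3-\varepsilon})$, by a reduction that uses no matrix multiplication.*

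**Proof.** For (a), we may assume that no vector is zero. Take $\Phi=\bigwedge_b\bigvee_{i:\,b_i=1}x_i$, where $b$ ranges over the second list. A vector of the first list falsifies $\Phi$ exactly if it is orthogonal to some $b$.

For (b), we may assume that no vertex is isolated. Take $\Phi=\bigwedge_v\big(x_v\vee\bigwedge_{w\text{ adjacent to }v}x_w\big)$. For each vertex $u$, take the assignment in which $x_v$ is true exactly if $v$ is not adjacent to $u$. It falsifies $\Phi$ exactly if $u$ lies on a triangle.

Both circuits are graded with $r=1$ and have at least $p$ nodes. Split the $p$ assignments into $O(p^{1-\alpha})$ groups of size at most $\lceil p^\alpha\rceil$, and apply Lemma 4.2 to each group. The resulting systems have $m=O(pd)$ in case (a) and $n=\Theta(p)$ in case (b). Summing over the groups gives the stated times. ∎

These are reductions, not unconditional lower bounds. Part (a) makes the product $km$ optimal up to subpolynomial factors only if orthogonal vectors cannot be found in time $p^{2-\varepsilon}\mathrm{poly}(d)$. We do not derive this assumption from the strong exponential time hypothesis, since a refutation of the exponential time hypothesis has been announced [15]. Part (b) is an obstacle only for combinatorial algorithms, for which the best triangle detection bound we know is $p^3/2^{\Omega(\sqrt{\log p})}$ [16].

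## 5 Discussion

The sets that witness resilience shrink monotonically, both during the fixed point iteration and as $k$ grows. This allows all levels up to $k_{\max}$ to be computed together. Without repairs, the whole synthesis then takes, in expectation and up to logarithmic factors, the $O(km)$ time that [1] spends on one evaluation of $\mathsf{sfrch}_k$. With repairs and global fairness, our bounds for the forced and waiting settings differ by a factor $n^{o(1)}$, where those of [1] differ by a factor $n$.

The bounds are asymptotic and concern explicit systems. We have not implemented the algorithms, and we make no claim about symbolic representations. The algorithms for the waiting setting and for state fairness use only lists and counters, while the others rely on involved dynamic graph algorithms. It remains open whether the factor $\sqrt k$ can be removed to give an $O(nm)$ algorithm for the waiting setting.

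## References

1. C.-H. Huang, D. Peled, S. Schewe, F. Wang. Rapid recovery for systems with scarce faults. GandALF 2012. arXiv:1210.2449.
2. C.-H. Huang, D. Peled, S. Schewe, F. Wang. A game-theoretic foundation for the maximum software resilience against dense errors. *IEEE Transactions on Software Engineering* 42(7):605–622, 2016.
3. E. Dallal, D. Neider, P. Tabuada. Synthesis of safety controllers robust to unmodeled intermittent disturbances. CDC 2016.
4. D. Neider, A. Weinert, M. Zimmermann. Synthesizing optimally resilient controllers. *Acta Informatica* 57, 2020. arXiv:1709.04854.
5. R. Ehlers, U. Topcu. Resilience to intermittent assumption violations in reactive synthesis. HSCC 2014.
6. M. Jurdziński. Small progress measures for solving parity games. STACS 2000.
7. K. Chatterjee, W. Dvořák, M. Henzinger, A. Svozil. Near-linear time algorithms for Streett objectives in graphs and MDPs. CONCUR 2019.
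8. K. Chatterjee, M. Henzinger. Efficient and dynamic algorithms for alternating Büchi games and maximal end-component decomposition. *Journal of the ACM* 61(3), 2014.
9. D. Long, A. Browne, E. Clarke, S. Jha, W. Marrero. An improved algorithm for the evaluation of fixpoint expressions. CAV 1994.
10. T. Banerjee, R. Majumdar, K. Mallik, A.-K. Schmuck, S. Soudjani. Fast symbolic algorithms for omega-regular games under strong transition fairness. *TheoretiCS* 2, 2023.
11. L. Roditty, U. Zwick. On dynamic shortest paths problems. *Algorithmica* 61, 2011.
12. A. Bernstein, M. Probst, C. Wulff-Nilsen. Decremental strongly-connected components and single-source reachability in near-linear time. STOC 2019. arXiv:1901.03615.
13. J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, S. Sachdeva. Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality. arXiv:2407.10830.
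14. L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow. STOC 2024. arXiv:2311.18295.
15. OpenAI. The exponential time hypothesis is false. Preprint, October 2026.
16. P. Cui, Y. Liu, D. P. Woodruff. Combinatorial Boolean matrix multiplication in $n^3/2^{\Omega(\sqrt{\log n})}$ time. arXiv:2611.06717.
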